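\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\e}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Dichotomy theorems for the proximal tractability\\ of sums of local regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
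Stochastic splitting methods treat a regularizer one term at a time, on the grounds that the proximal operator of the whole sum is not tractable. We ask when this is really so. We consider sums of copies of finitely many fixed \emph{templates}, placed on arbitrarily overlapping coordinates. A template is a finite, convex, positively homogeneous function of a bounded number of variables. For templates that are polyhedral, Euclidean seminorms, or semialgebraic and shift invariant, we prove a dichotomy with an explicit criterion. Either the proximal operator of an instance of size $N$ can be computed with $N^{1+o(1)}$ expected real arithmetic operations, up to polylogarithmic factors in the accuracy and the magnitude of the data, or computing it is as hard as solving a general sparse linear program. For all semialgebraic templates we prove a coarser dichotomy. A two-coordinate exchange property gives an $\Ot(N^{3/2})$ algorithm, given a barrier oracle for each template. If the property fails, the proximal operator is as hard as a general sparse linear system.
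\end{abstract}

\section{Introduction}

This paper concerns the convex composite problem
\begin{equation}\label{problem}
\min_{x\in\R^n}\; F(x):=f(x)+h(x),\qquad h(x)=\sum_{\xi=1}^m h(x;\xi),
\end{equation}
where $f$ is smooth and each $h(\cdot;\xi)$ is a nonsmooth function of a few coordinates. Patrascu and Irofti \cite{PI} call a function \emph{proximally tractable} if its proximal operator can be evaluated in at most linear time. They point to cosparse representation, group lasso, CUR-like factorization and graph trend filtering as models where the terms are tractable but their sum does not appear to be. They then analyze a method that uses one random term per iteration. For strongly convex $f$ its mean squared error is $\mathcal O(1/k)$, while the proximal gradient method, which needs the proximal operator of the whole sum, converges linearly.

This leaves a prior question: \emph{for which terms is the sum really intractable?} We answer it by a classification. We fix the functions from which the terms are made, called templates, and let the pattern of overlaps be arbitrary. We relax ``linear time'' to $N^{1+o(1)}$ real arithmetic operations, with polylogarithmic dependence on the accuracy and on the magnitude of the data.

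\vspace{5pt}
\noindent\textbf{Contributions}. Throughout, templates are finite, convex and positively homogeneous, with a bounded number of arguments.

\noindent $(i)$ For the three classes below we prove that the proximal operator of the sum is tractable under the stated condition, and is otherwise as hard as general linear programming (Theorem~\ref{th_main}). Templates from different classes may be mixed.
\begin{center}
\begin{tabular}{l|l}
template $\varphi$ & condition for tractability\\ \hline
polyhedral & each edge direction of $\partial\varphi(0)$ has at most two nonzeros\\
Euclidean, $\varphi(z)=\norm{Az}$ & the nonzero columns of $A$ are independent, or at most two\\
semialgebraic, shift invariant & $\varphi$ is a Lov\'asz extension
\end{tabular}
\end{center}

\noindent $(ii)$ We classify all semialgebraic templates at a coarser scale (Theorem~\ref{th_general}). If $\partial\varphi(0)$ has a two-coordinate exchange property and a barrier for it can be evaluated, then $\Ot(N^{3/2})$ operations suffice. If the property fails, the proximal operator solves general sparse linear systems.

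The hardness results are reductions of nearly linear size, not unconditional lower bounds. We know of no algorithm that solves general sparse linear systems, let alone linear programs, in time $N^{2-c}$ with $c>0$.

\subsection{Previous work}

Fast proximal operators have mostly been found one regularizer at a time. Examples are nested groups \cite{JMOB}, anisotropic total variation \cite{CD} and overlapping $\ell_\infty$ groups \cite{MJOB}, the last two through network flows. Overlapping Euclidean groups are often treated as a computational obstacle \cite{QL}. When no fast operator is available, one samples the terms \cite{SBH,PI}.

The closest positive result is due to Axiotis, Karczmarz, Mukherjee, Sankowski and Vladu \cite{AKMSV}. They minimize sums of small submodular functions by repeatedly approximating base polytopes with graphs. With almost linear time flow algorithms \cite{CKLPPS}, this covers sums of Lov\'asz extensions. Our outer iteration extends their idea. Polyhedra whose edges have at most two nonzeros were introduced in \cite{FMTK} under the name \emph{polybasic}.

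Our inner problem is a generalized flow problem. For lossy networks, bounds $\Ot(m^{3/2})$ and $\Ot(m+n^{3/2})$ are given in \cite{DS,JKLS}. We need almost linear time and derive it in the appendix. The derivation borrows logarithmic gains as costs from \cite{GPT} and the doubling of variables from \cite{HMNT}. It also uses multiplicative trust regions, familiar from matrix scaling \cite{CMTV}. The $\Ot(N^{3/2})$ bound combines \cite{DS} with term-by-term preconditioning, as in \cite{BHV}.

On the negative side, Itai \cite{Itai} and Ding, Kyng and Zhang \cite{DKZ} reduced linear programming to two-commodity flow. Kyng and Zhang \cite{KZ} reduced general linear systems to several structured ones, including those met in isotropic total variation. We use their device of encoding a linear system by additions. Our task is to show that \emph{every} template outside the easy class can perform an addition. The form of our results follows the dichotomy theorems for discrete constraint satisfaction \cite{Sch,TZ}.

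\vspace{5pt}
\noindent\textbf{Notations}. We write $\norm{\cdot}$ for the Euclidean norm, $\e_i$ for the unit vectors, $\one$ for the vector of ones and $\circ$ for the entrywise product. We set $t_\pm=\max(\pm t,0)$. A vector is $r$-sparse if it has at most $r$ nonzeros. A quantity is \emph{polynomially bounded} if it is at most $(NU/\eps)^{\mathcal O(1)}$, with $N,U,\eps$ as below, and $\Ot$ hides powers of $\log(NU/\eps)$. Constants may depend on the templates.

\subsection{Preliminaries}

A \emph{template} is a convex, positively homogeneous function $\varphi:\R^q\to\R$. It is the support function of the compact convex set $K=\partial\varphi(0)$. It is \emph{polyhedral} if $K$ is a polytope, \emph{Euclidean} if $\varphi(z)=\norm{Az}$, and \emph{shift invariant} if $\varphi(z+t\one)=\varphi(z)$ for all $z,t$.

\begin{assumption}\label{assump}
A finite family $\Phi$ of templates is fixed, and $h(x;\xi)=\varphi_\xi(P_\xi x)$, where $\varphi_\xi\in\Phi$ and each row of $P_\xi$ has at most one nonzero.
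\end{assumption}

\begin{remark}
Each term may rescale its arguments by arbitrary real numbers. In particular, the probabilities in a finite expectation $\mathbb E[h(x;\xi)]$ can be absorbed in $P_\xi$. We call an instance \emph{plain} if each $P_\xi x$ is just a list of distinct coordinates of $x$. Our algorithms handle all instances, and our hard instances are plain.
\end{remark}

Let $N=n+m$, let $U\ge2$ bound the entries of $y\in\R^n$ and of the $P_\xi$, and let $\eps\in(0,1/2)$. The problem $\mathrm{PROX}(\Phi)$ asks for a point within distance $\eps$ of
\[
\bar x=\prox_h(y):=\arg\min_x\;\tfrac12\norm{x-y}^2+h(x).
\]
Time means the expected number of real arithmetic operations and comparisons. Evaluating $\exp$, $\log$ or a fixed semialgebraic function counts as one operation. We call $\Phi$ \emph{tractable} if $\mathrm{PROX}(\Phi)$ can be solved in time $\Ot(N^{1+o(1)})$.

In the problem LP one is given integer data $(A,b)$ bounded by $U$, with $N$ rows, columns and nonzeros in total. It is promised that $Av\le b$ for some $v$ with $\norm v_\infty\le U$, and one must find $v$ with $Av\le b+\eps\one$. The problem LIN is the same with $Av=b$ and $\norm{Av-b}_\infty\le\eps$. We call $\Phi$ \emph{LP-hard} if LP can be solved in time $\Ot(N)$ plus one call to $\mathrm{PROX}(\Phi)$, on a plain instance of size $\Ot(N)$ with polynomially bounded data and inverse accuracy. \emph{LIN-hard} is defined likewise.

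We rely on two known algorithmic results.

\begin{fact}[\cite{CKLPPS}]\label{fact_flow}
For a digraph with $N$ nodes and arcs, and weights $w_e\ge0$, consider
\[
L(u,\phi)=\ip gu+\sum_{e=(i,j)}\phi_ew_e(u_i-u_j+c_e),
\]
with $u$ in a box, $0\le\phi\le\one$, and all data bounded by $U$. A feasible pair satisfying $\max_{\phi'}L(u,\phi')-\min_{u'}L(u',\phi)\le\gamma$ can be found in time $N^{1+o(1)}\polylog(U/\gamma)$.
\end{fact}

Indeed, the maximization is a minimum cost flow problem with one extra node. One rounds the data, applies the exact integer algorithm of \cite{CKLPPS}, and obtains $u$ from shortest paths in the residual graph \cite{BNW}.

Call a vector a \emph{gain column} if it has at most one positive and at most one negative entry. A 2-sparse vector $d=a\e_i+a'\e_j$ can be \emph{doubled} into two gain columns of $\R^{2n}$. These are $(d,0)$ and $(0,-d)$ if $aa'\le0$, and $(a\e_i,-a'\e_j)$ and $(a'\e_j,-a\e_i)$ otherwise. Their sum is $(d,-d)$, and in each of them the first half minus the second half equals $d$.

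\begin{fact}[\cite{CKKPPRS,DS}]\label{fact_solve}
Let $M$ be given by $N$ nonzero numbers bounded by $U$. Suppose that either $(a)$ $M_{ii}-\sum_{j\ne i}|M_{ij}|\ge1/U$ for all $i$, or $(b)$ $M=I+BB^T$ for a given $B$ with 2-sparse columns. Then $\lambda$ with $\norm{M\lambda-c}\le\gamma\norm c$ can be found in time $N\polylog(NU/\gamma)$.
\end{fact}

Part $(b)$ follows from the M-matrix solver of \cite{DS}, after doubling the columns of $B$ and taking the right-hand side $(c,-c)$.

\section{Pairwise Exchange Algorithm}

The algorithm works on the dual of the proximal problem. For $s=(s_\xi)$ with $s_\xi\in K_\xi:=\partial\varphi_\xi(0)$, define
\[
r(s)=y-\sum_\xi P_\xi^Ts_\xi,\qquad E(s)=\tfrac12\norm{r(s)}^2-\tfrac12\norm{\bar x}^2 .
\]
By Moreau's decomposition, $\bar x$ is the point of least norm in the convex set of all residuals $r(s)$. Hence
\begin{equation}\label{dualgap}
\tfrac12\norm{r(s)-\bar x}^2\le E(s).
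\end{equation}
Each $s_\xi$ will move only along directions that involve two coordinates.

\begin{definition}\label{def_dir}
The set $K$ \emph{has exchange directions} if there is an integer $\alpha=\alpha(\theta)\le\polylog(1/\theta)$ with the following property. Given $s\in K$ and a small $\theta>0$, one can compute in time $\polylog(1/\theta)$ some 2-sparse vectors $d_1,\dots,d_\alpha$ such that:

\noindent $(i)$ $s+d_\ell\in K$ for all $\ell$;

\noindent $(ii)$ for every $s'\in K$, the vector $s'-s$ is within $\theta$ of some $\sum_\ell c_\ell d_\ell$ with $0\le c_\ell\le\alpha$.
\end{definition}

The moves of all terms are coordinated by the following routine. Its proof is in the appendix.

\begin{lemma}\label{lem_two}
Let $D\in\R^{n\times m}$ have 2-sparse columns, let $U$ bound the entries of $D$ and $b$, and let $N=n+m$. In time $N^{1+o(1)}\polylog(U/\theta)$ one can compute $\phi\in[0,1]^m$ which satisfies $\norm{D\phi-b}_\infty\le\theta$ whenever $b\in D[0,1]^m$.
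\end{lemma}

Let $R=(NU)^{\mathcal O(1)}$, $R\ge2$, bound the norms of all residuals. Let $\mathcal D$ be the set of numbers $\theta,2\theta,4\theta,\dots$ not exceeding $2R^2$. Start from any $s^0_\xi\in K_\xi$.

\begin{flushleft}
\textbf{Pairwise Exchange algorithm (PEX)}: \quad For $k\ge0$:\\
1. Put $r=r(s^k)$. Compute exchange directions $d_{\xi\ell}$ at each $s^k_\xi$, and form the matrix $G$ with columns $P_\xi^Td_{\xi\ell}/\alpha$.\\
2. For each $v\in\mathcal D$, apply Lemma~\ref{lem_two} to the following system in unknowns $\phi_{\xi\ell},\phi^\pm_{i\Delta}\in[0,1]$:
\begin{equation}\label{system}
(G\phi)_i=\sum_{\Delta\in\mathcal D}\Delta(\phi^+_{i\Delta}-\phi^-_{i\Delta})\quad(i\le n),\qquad
\sum_{i,\Delta}\Delta\big[(r_i-2\Delta)\phi^+_{i\Delta}-(r_i+2\Delta)\phi^-_{i\Delta}\big]=v .
\end{equation}
3. Among the returned vectors $\phi$ and $\phi=0$, keep one that minimizes $\norm{r-G\phi}$. Set $s^{k+1}_\xi=s^k_\xi+\frac1\alpha\sum_\ell\phi_{\xi\ell}d_{\xi\ell}$.
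\end{flushleft}

By Assumption~\ref{assump} the columns of $G$ are 2-sparse, so every unknown occurs in at most two equations of \eqref{system}. By convexity $s^{k+1}_\xi\in K_\xi$, and $r(s^{k+1})=r-G\phi$. Two kinds of sets fit this scheme.

\begin{lemma}\label{lem_dir}
The following sets have exchange directions: $(i)$ a polytope whose edges are parallel to 2-sparse vectors; $(ii)$ a centered ellipsoid that spans a coordinate subspace.
\end{lemma}
\begin{proof}
$(i)$ Write $s=\sum_v\lambda_vv$ as a convex combination of vertices. Take the vectors $\lambda_v(v'-v)$, over all ordered pairs of adjacent vertices. Adding one of them to $s$ gives a point of $K$. The edges at $v$ generate the cone of $K-v$. So each $s'-v$ with $s'\in K$ is a nonnegative combination of them, with coefficients bounded by a constant (it suffices to check the vertices $s'$). Now use $s'-s=\sum_v\lambda_v(s'-v)$.

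$(ii)$ Discarding unused coordinates, let $K=\{s:s^TSs\le1\}$ with $S\succeq\lambda I$, $\lambda>0$. Put $\nu=2Ss$ and $\kappa=1-s^TSs$. Then
\begin{equation}\label{ellipsoid}
s+d\in K\iff\ip\nu d+d^TSd\le\kappa .
\end{equation}
If $\kappa\ge1/2$, small constant multiples of $\pm\e_j$ suffice. Otherwise choose $i$ maximizing $|\nu_i|$, which is then bounded away from zero. Set $w=-\e_i/\nu_i$ and $\tau_j=\e_j+\nu_jw$ for $j\ne i$. These vectors are bounded, with $\ip\nu w=-1$ and $\ip\nu{\tau_j}=0$. Let $c'=\min(\lambda/q,1/\operatorname{diam}K)$ and take
\[
cw,\qquad -c\kappa w,\qquad c(\rho^2w\pm\rho\tau_j)\quad\text{for powers of two }\rho\in[c'\theta/2,1].
\]
They are 2-sparse, and they satisfy \eqref{ellipsoid} if the constant $c>0$ is small.

Let $d=s'-s$ with $s'\in K$. We may assume $\norm d>\theta$. Then $d=aw+\sum_{j\ne i}d_j\tau_j$ with $a=-\ip\nu d\ge\lambda\norm d^2-\kappa$. Choose $\rho\in(c'\norm d/2,c'\norm d]$ and write
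\[
d=\sum_{j\ne i}\frac{|d_j|}\rho\big(\rho^2w+\operatorname{sgn}(d_j)\rho\tau_j\big)+\Big(a-\rho\sum_{j\ne i}|d_j|\Big)w .
\]
Here $|d_j|/\rho\le2/c'$. The last coefficient is bounded above, and it is at least $-\kappa$ because $\rho\sum|d_j|\le\lambda\norm d^2$. This proves property $(ii)$ of Definition~\ref{def_dir}.
\end{proof}

\section{Complexity of the proximal operator}

We prove two upper bounds, then three lemmas on hardness, and then combine them.

\begin{lemma}\label{lem_rec}
If $\partial\varphi(0)$ has exchange directions for every $\varphi\in\Phi$, then PEX satisfies
\begin{equation}\label{rec}
E(s^{k+1})\le\Big(1-\frac1{16\alpha^2}\Big)E(s^k)+\Lambda\theta,\qquad\Lambda=(NU)^{\mathcal O(1)},
\end{equation}
and $\Phi$ is tractable.
\end{lemma}
\begin{proof}
The value of $\Lambda$ may grow from line to line. For numbers $\phi_\Delta\in[0,1]$,
\[
\Big(\sum_{\Delta}\Delta\phi_\Delta\Big)^2\le2\sum_\Delta\Delta\phi_\Delta\sum_{\Delta'\le\Delta}\Delta'\le4\sum_\Delta\Delta^2\phi_\Delta .
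\]
Put $z_i=\sum_\Delta\Delta(\phi^+_{i\Delta}-\phi^-_{i\Delta})$. The left side of the last equation in \eqref{system} is then
\begin{equation}\label{gain}
\ip rz-2\sum_{i,\Delta}\Delta^2(\phi^+_{i\Delta}+\phi^-_{i\Delta})\le\ip rz-\tfrac12\norm z^2=\tfrac12\norm r^2-\tfrac12\norm{r-z}^2 .
\end{equation}
So a solution of \eqref{system} with error $\theta$ decreases $E$ by at least $v-\Lambda\theta$.

Next apply Definition~\ref{def_dir}$(ii)$ with $s'$ a dual optimum, and set $\phi_{\xi\ell}=c_{\xi\ell}/(8\alpha)$. Then $z=G\phi$ is within $\Lambda\theta$ of $(r-\bar x)/(8\alpha^2)$. Represent each $z_i$ by a single unknown $\phi^\pm_{i\Delta}$, using the least $\Delta\ge|z_i|$, so that $\Delta\le2|z_i|+\theta$. This solves \eqref{system} with a right side
\[
V\ge\ip rz-4\norm z^2-2\theta\norm z_1\ge\frac{\ip r{r-\bar x}-\frac12\norm{r-\bar x}^2}{8\alpha^2}-\Lambda\theta=\frac{E(s^k)}{8\alpha^2}-\Lambda\theta .
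\]
If $V<\theta$, the choice $\phi=0$ gives \eqref{rec}. Otherwise $\theta\le V\le R^2$ by \eqref{gain}, so some $v\in\mathcal D$ lies in $[V/2,V]$. By scaling, \eqref{system} is solvable for this $v$, and \eqref{rec} follows.

Choose $\theta$ with $64\alpha^2\Lambda\theta\le\eps^2$ and $1/\theta$ polynomially bounded. After $\Ot(1)$ iterations $E\le\eps^2/2$, and \eqref{dualgap} applies. Each iteration calls Lemma~\ref{lem_two} $\Ot(1)$ times, on systems of size $\Ot(N)$.
\end{proof}

For general templates the relevant condition involves only chords of $K$. For $s\in K$ let
\[
M(s)=\{d: s+d\in K,\ s-d\in K\},
\]
and let $M_r(s)$ be the convex hull of the $r$-sparse vectors of $M(s)$.

\begin{definition}
A template has the \emph{exchange property} if there is $\alpha<\infty$ such that $M(s)\subseteq\alpha M_2(s)$ for all $s\in K$.
\end{definition}

The relative interior of $K$ always has a self-concordant barrier \cite{NN}. A \emph{barrier oracle} returns the gradient and Hessian of one such barrier at unit cost.

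\begin{lemma}\label{lem_ipm}
If every template in $\Phi$ has the exchange property and a barrier oracle, then $\mathrm{PROX}(\Phi)$ can be solved in time $\Ot(N^{3/2})$.
\end{lemma}
\begin{proof}
Let $\beta_\xi$ be the barriers. Apply short-step path following to $tE(s)+\sum_\xi\beta_\xi(s_\xi)$, starting at the analytic centers. The objective is a convex quadratic and the barrier parameter is $\mathcal O(N)$. So $\Ot(\sqrt N)$ Newton steps reach $E\le\eps^2/2$, with $t$ polynomially bounded \cite{NN}. Each step may have a small constant error in the local norm.

Let $\Sigma_\xi$ be the inverse Hessian of $\beta_\xi$, extended by zero orthogonally to the affine hull of $K_\xi$. By Woodbury's identity, a Newton step reduces to a system with matrix
\[
S=I+t\sum_\xi P_\xi^T\Sigma_\xi P_\xi .
\]
Both $S$ and the right-hand side are polynomially bounded, since $\Sigma_\xi$ and $\Sigma_\xi\nabla\beta_\xi$ are bounded. An error $\delta$ in the solution gives errors $t\Sigma_\xi P_\xi\delta$ in the step, of squared local norm $t\delta^T(S-I)\delta+t\norm{(S-I)\delta}^2$. Thus polynomial accuracy suffices.

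The Dikin ellipsoid $\mathcal E$ of $\beta_\xi$ has squared support function $z^T\Sigma_\xi z$. It satisfies $\mathcal E\subseteq M(s_\xi)\subseteq C\mathcal E$ for a constant $C$ \cite[Section 2.3]{NN}. Let $\mathcal E_{ij}$ be its sections by coordinate planes. The exchange property gives $\mathcal E\subseteq\alpha C\operatorname{conv}\bigcup_{i,j}\mathcal E_{ij}$. Hence $z^T\Sigma_\xi z$ is within a constant factor of the sum of the squared support functions of the $\mathcal E_{ij}$. Each of these is a sum of two squares of 2-sparse linear forms. So in linear time we obtain $B$, with 2-sparse columns, such that $I+BB^T$ is spectrally within a constant factor of $S$. Preconditioned iteration with Fact~\ref{fact_solve}$(b)$ solves the system in time $\Ot(N)$.
\end{proof}

We turn to hardness. Linear terms can be absorbed in $y$, so a reduction may use any of the functions
\[
\psi_s(z)=\varphi(z)-\ip sz\ge0,\qquad s\in K .
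\]
The next definition describes such a function that enforces $\omega_1+\omega_2+\omega_3=0$, and costs almost nothing when this equation holds.

\begin{definition}\label{def_adder}
An \emph{adder of precision $\eta$} consists, for some numbering of the coordinates, of vectors $s,d,p,u^1,u^2$ such that
\[
s\pm d\in K,\qquad d\circ u^l=\e_l-\e_3\ \ (l=1,2),\qquad \psi_s(p+\omega_1u^1+\omega_2u^2)\le\eta\ \ \text{for }|\omega_1|,|\omega_2|\le1 .
\]
It is \emph{signed} if there are also $s',s''\in K$ and $p'$ such that
\[
p'_1=p_1,\qquad\frac{s''_1-s'_1}{d_1}\ge1,\qquad\psi_{s'}(p')=0,\qquad\psi_{s''}(p'+\omega\e_1/d_1)=0\ \ \text{for }0\le\omega\le1 .
\]
\end{definition}

\begin{lemma}\label{lem_red}
A semialgebraic template with adders of every precision $\eta>0$ is LIN-hard. If it has signed adders of every precision, it is LP-hard.
\end{lemma}
\begin{proof}
One numbering works for all $\eta$, and the conditions of Definition~\ref{def_adder} are semialgebraic. So the adder can be chosen as a semialgebraic function of $\eta$, and such a function is $\mathcal O(\eta^{-c})$ as $\eta\to0$, for some constant $c$ \cite{BCR}.

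\emph{Encoding by additions.} Given $(A,b)$, take input registers $v_j$ and $w$, and a zero register. Create new registers, each equal to minus the sum of two earlier ones. By repeated doubling, $\Ot(N)$ registers compute all the forms $b_iw-A_iv$. Require these forms to be zero for LIN, and nonnegative for LP.

Now replace each register $\omega$ by $\omega^l$ and $\bar\omega^l$, of \emph{sort} $l=1,2,3$, tied by $\omega^l+\bar\omega^{l'}+0=0$ for $l\ne l'$. These equations force $\omega^1=\omega^2=\omega^3$. We may therefore assume that each equation sums one register of each sort, where there is a zero register of each sort. Inputs and sign constraints use sort 1. Add the equation $0+0+0=0$.

There are $N'=\Ot(N)$ constraints. The doubling chains have length $\mathcal O(\log U)$, so there is $\Lambda=(NU)^{\mathcal O(1)}$ with two properties:

\noindent $(a)$ the promised solution $v^0$, entered as $(v,w)=(v^0,1)/\Lambda$, satisfies all constraints with register values in $[-1,1]$;

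\noindent $(b)$ if each constraint is violated by at most $\delta$, then the system $Av=bw$, or $Av\le bw$, is violated by at most $\Lambda\delta$.

\emph{The regularizer.} The vector $x$ has a coordinate $t_i$ for each $i$ in the support of $d$. It has a coordinate $x_\omega$ for each register $\omega$. A register of sort $l$ is assigned the value $d_l(x_\omega-t_l)$, and the zero register of sort $l$ is $t_l$ itself.

For each equation take a copy of $\psi_s$. Its first three arguments are the coordinates of the three registers. Its other arguments are $t_i$ in the support of $d$, and fresh coordinates outside it. For LP take also new coordinates $t'_2,\dots,t'_q$, one term $\psi_{s'}(t_1,t'_2,\dots,t'_q)$, and a term $\psi_{s''}(x_\omega,t'_2,\dots,t'_q)$ for each sign constraint. Let $\Psi(x)$ be the sum of all these terms.

Since $s\pm d$, $s'$ and $s''$ lie in $K$, we have for all $z$ and $\tau$
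\[
|\ip dz|\le\psi_s(z),\qquad -(s''_1-s'_1)\tau\le\psi_{s'}(z)+\psi_{s''}(z+\tau\e_1).
\]
Apply the first inequality to an equation and to $0+0+0=0$, and the second to a sign constraint. It follows that, for every $x$, each constraint is violated by at most $\Psi(x)$.

Conversely, take the values in $(a)$, put $t_i=p_i$ and $t'_i=p'_i$, and give each copy of $\psi_s$ the argument $p+\omega_1u^1+\omega_2u^2$. These assignments are consistent because $d\circ u^l=\e_l-\e_3$. They define $x^0$ with $\Psi(x^0)\le N'\eta$ and $w(x^0)=1/\Lambda$.

\emph{Reading the solution.} Put $H(x)=\Psi(x)-\eps w(x)/\Lambda$ and $\eta=\eps/(2\Lambda^2N')$. Then $H(x^0)\le-\eps/(2\Lambda^2)$, and $\norm{x^0}$ is polynomially bounded. We have $H=h-\ip y\cdot$ for a plain instance $(h,y)$, so $\bar x$ minimizes $\frac12\norm x^2+H(x)$. Minimizing along the ray through $x^0$ gives
\[
H(\bar x)\le-\frac{H(x^0)^2}{2\norm{x^0}^2}.
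\]
The Lipschitz constant of $H$ is polynomially bounded. So a polynomially accurate approximation $x$ of $\bar x$ still has $H(x)<0$. Then $w(x)>0$, and each constraint is violated by less than $\eps w(x)/\Lambda$. By $(b)$, the vector $v(x)/w(x)$ solves the given instance.
\end{proof}

\begin{lemma}\label{lem_adder}
A template without the exchange property has adders of every precision.
\end{lemma}
\begin{proof}
Let $\alpha\ge8$. Choose $s$ with $M\not\subseteq\alpha^qM_2$, where we drop $s$ from the notation. Since $M=M_q$, there is $r\ge3$ with $M_r\not\subseteq\alpha M_{r-1}$. So some $d^0\in M$, with support $S$ of size exactly $r$, lies outside $\alpha M_{r-1}$. Adders are preserved by rescaling coordinates, so we may assume that $d^0=\one$ on $S$ and that $1,2,3\in S$.

Let $M_S=M\cap\R^S$, and let $d\in M_S$ have the largest sup norm $L\ge1$. For $d'\in M_S$ and $i\in S$, the vector $d'-d'_id^0$ is $(r-1)$-sparse and lies in $2LM$, hence in $2LM_{r-1}$. Subtracting two such vectors gives $(d'_i-d'_j)d^0\in4LM_{r-1}$. Therefore
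\[
|d'_i-d'_j|\le4L/\alpha\qquad(d'\in M_S,\ i,j\in S).
\]
In particular $|d_i|\ge L/2$ on $S$. For $l=1,2$ and $d'\in M_S$ we get
\[
\Big|\frac{d'_l}{d_l}-\frac{d'_3}{d_3}\Big|\le\frac{|d'_l|\,|d_3-d_l|+|d_l|\,|d'_l-d'_3|}{|d_ld_3|}\le\frac{32}\alpha .
\]
By the Hahn--Banach theorem, this linear functional of $d'$ extends from $\R^S$ to a functional $\ip{u^l}\cdot$ on $\R^q$ that is at most $32/\alpha$ on $M$. Then $d\circ u^l=\e_l-\e_3$.

The support function of $M=(K-s)\cap(s-K)$ is $u\mapsto\inf\{\psi_s(a)+\psi_s(b):u=a-b\}$. So $u^l=a^l-b^l$ with $\psi_s(a^l)+\psi_s(b^l)\le33/\alpha$. Put $p=a^1+b^1+a^2+b^2$. For $|\omega_l|\le1$, sublinearity gives
\[
\psi_s(p+\omega_1u^1+\omega_2u^2)\le\sum_{l=1}^2\big[(1+\omega_l)\psi_s(a^l)+(1-\omega_l)\psi_s(b^l)\big]\le132/\alpha .
\]
Since $\alpha$ was arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{lem_signed}
Let $s^0\in K$, let $C=\{z:\psi_{s^0}(z)=0\}$, and let $p^0$ lie in the relative interior of $C$. Suppose that:

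\noindent $(i)$ some nonzero $d^0\in C^\perp$ of inclusion-minimal support has $d^0_1d^0_2d^0_3\ne0$;

\noindent $(ii)$ for some $p'$ with $p'_1=p^0_1$, the function $\tau\mapsto\varphi(p'+\tau\e_1)$ is not differentiable at $0$ and is affine on an interval $[0,\tau_0]$, $\tau_0>0$.

\noindent Then $\varphi$ has signed adders of every precision.
\end{lemma}
\begin{proof}
Assume $d^0_1>0$. By minimality, the projection of $\operatorname{span}C$ onto the support of $d^0$ is the whole hyperplane orthogonal to $d^0$. So there are $u^l\in\operatorname{span}C$ with $d^0\circ u^l=\e_l-\e_3$. Multiplying $p^0$ and $p'$ by a large constant, we may assume that $p^0+\omega_1u^1+\omega_2u^2\in C$ for $|\omega_l|\le1$, and that $\tau_0\ge1/d^0_1$.

The cone $C$ is the normal cone of $K$ at $s^0$, so $\pm d^0$ lie in the tangent cone. Take $\hat s$ in the relative interior of $K$, and $\zeta>0$. The vectors $\zeta(\hat s-s^0)\pm d^0$ lie in the relative interior of the tangent cone, hence are feasible directions. So for all small $\kappa>0$, the point $s=s^0+\kappa\zeta(\hat s-s^0)$ satisfies $s\pm\kappa d^0\in K$. For $z\in C$ we have $\psi_s(z/\kappa)=\zeta\ip{s^0-\hat s}z$. Thus $(s,\kappa d^0,p^0/\kappa,u^1/\kappa,u^2/\kappa)$ is an adder of precision $\mathcal O(\zeta)$.

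Take $s'\in\partial\varphi(p')$ with the least first coordinate, and $s''\in\partial\varphi(p'+\tau_0\e_1/2)$. Then $s''_1>s'_1$ by $(ii)$. On the segment from $p'$ to $p'+\tau_0\e_1$, the function $\psi_{s''}$ is affine, nonnegative and zero at the midpoint, so it vanishes. For small $\kappa$, the triple $(s',s'',p'/\kappa)$ makes the adder signed.
\end{proof}

We can now state the classification. Call a template \emph{pairwise} if at least one of the following holds:
\begin{itemize}
\item[$(a)$] it is polyhedral, and every edge of $\partial\varphi(0)$ is parallel to a 2-sparse vector;
\item[$(b)$] it equals $\norm{Az}$, and the nonzero columns of $A$ are linearly independent or at most two in number;
\item[$(c)$] it is shift invariant and a Lov\'asz extension, that is, linear on each cone $z_{\pi(1)}\ge\dots\ge z_{\pi(q)}$.
\end{itemize}

\begin{theorem}\label{th_main}
Let Assumption~\ref{assump} hold. Suppose that each template in $\Phi$ is polyhedral, or Euclidean, or semialgebraic and shift invariant.
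\begin{itemize}
\item[$(i)$] If all templates are pairwise, then PEX solves $\mathrm{PROX}(\Phi)$ in time $\Ot(N^{1+o(1)})$.
\item[$(ii)$] Otherwise $\Phi$ is LP-hard.
\end{itemize}
\end{theorem}
\begin{proof}
$(i)$ In case $(c)$ the template is polyhedral and its kinks lie in hyperplanes $z_i=z_j$, so $(a)$ holds. In case $(b)$ the set $K$ is an ellipsoid spanning a coordinate subspace, or a segment with a 2-sparse direction. Apply Lemmas~\ref{lem_dir} and~\ref{lem_rec}.

$(ii)$ Let $\varphi\in\Phi$ not be pairwise. It is semialgebraic, so by Lemma~\ref{lem_red} it suffices to verify the hypotheses of Lemma~\ref{lem_signed}.

\emph{Polyhedral case.} Let $s^0$ be the midpoint of an edge whose direction $d^0$ has at least three nonzeros. Then $C^\perp=\R d^0$. The subdifferential at $p^0$ is this edge, and $d^0_1\neq0$, so $p'=p^0$ works.

\emph{Euclidean case.} If $A$ has rank at most one, then $\varphi$ is polyhedral. Otherwise choose a basis $\mathcal B$ among the columns, and a nonzero column outside it, numbered 1. Let column $2\in\mathcal B$ occur in the expansion of column 1, and let $3\in\mathcal B$ be another column. A vector in the row space of $A$ is determined by its entries on $\mathcal B$, which are arbitrary. So the row space contains $d^0$ that vanishes on $\mathcal B\setminus\{2,3\}$ and has $d^0_1d^0_2d^0_3\ne0$.

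Put $p^0=d^0_3\e_2-d^0_2\e_3$ and $s^0=A^TAp^0/\norm{Ap^0}$. Then $C=\ker A+\R_+p^0$, and $C^\perp$ consists of the row vectors orthogonal to $p^0$. Those that vanish on $\mathcal B\setminus\{2,3\}$ are multiples of $d^0$, so $d^0$ has minimal support. Since $p^0_1=0$ and $A\e_1\ne0$, we may take $p'=0$.

\emph{Shift-invariant case.} Only countably many $s$ have a zero set $\{\psi_s=0\}$ with nonempty interior, since these interiors are disjoint. Suppose that all subgradients on an open cone $z_{\pi(1)}>\dots>z_{\pi(q)}$ are of this kind. Then each subdifferential there is convex and countable, hence a point. The gradient is continuous with countable range, so $\varphi$ is linear on that cone.

As $(c)$ fails, there are therefore a point $z$ with distinct coordinates and $s^0\in\partial\varphi(z)$ with $C^\perp\ne\{0\}$. The cone $C$ contains $z$ and $\one$, and no nonzero 2-sparse vector is orthogonal to both. So every $d^0\in C^\perp$ of minimal support has at least three nonzeros. Take $p'=p^0_1\one$, so that $\varphi(p'+\tau\e_1)=\varphi(\tau\e_1)$. If this function were linear in $\tau$, the nonnegative function $\psi_{s^0}(\tau\e_1)$ would vanish. Then $\e_1\in C$, contradicting $d^0_1\ne0$.
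\end{proof}

\begin{theorem}\label{th_general}
Let Assumption~\ref{assump} hold, with arbitrary semialgebraic templates.
\begin{itemize}
\item[$(i)$] If all templates have the exchange property then, given barrier oracles, $\mathrm{PROX}(\Phi)$ can be solved in time $\Ot(N^{3/2})$.
\item[$(ii)$] Otherwise $\Phi$ is LIN-hard.
\end{itemize}
\end{theorem}
\begin{proof}
Part $(i)$ is Lemma~\ref{lem_ipm}. Part $(ii)$ follows from Lemmas~\ref{lem_adder} and~\ref{lem_red}.
\end{proof}

The first dichotomy carries over to the composite problem.

\begin{corollary}
Let $\Phi$ be as in Theorem~\ref{th_main}, and let $f$ be $\sigma_f$-strongly convex with $L_f$-Lipschitz gradient. Let $U$ also bound $L_f$, $1/\sigma_f$ and $\norm{\nabla f(0)}$. If all templates are pairwise, the minimizer of \eqref{problem} can be found to distance $\eps$ with $\Ot(L_f/\sigma_f)$ evaluations of $\nabla f$, each followed by $\Ot(N^{1+o(1)})$ operations. Otherwise problem \eqref{problem} is LP-hard already for $L_f=\sigma_f=1$.
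\end{corollary}
\begin{proof}
The map $x\mapsto\prox_{h/L_f}(x-\nabla f(x)/L_f)$ is a contraction with factor $1-\sigma_f/L_f$. Iterate it from $0$ with errors at most $\eps\sigma_f/(2L_f)$. All iterates are polynomially bounded. For the second claim take $f(x)=\frac12\norm{x-y}^2$.
\end{proof}

\section{Application to Sparse Representation and Related Models}

We apply the criteria to some concrete regularizers. The hardness statements concern arbitrary overlap patterns. They say nothing about a fixed geometry, such as a path or an image grid.

\vspace{5pt}
\noindent $(i)$ \emph{Cosparse representation.} The model tested in \cite{PI} has $h(x)=\lambda\norm{\Delta x}_1$. If each row of $\Delta$ has at most two nonzeros, of any signs and sizes, then $h$ is built from the template $|z_1+z_2|$ and is tractable. Any one fixed row pattern with three or more nonzeros is LP-hard. An example is the second difference $|z_1-2z_2+z_3|$.

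\vspace{5pt}
\noindent $(ii)$ \emph{Fusion penalties.} The range $\max_iz_i-\min_iz_i$ is a Lov\'asz extension and is tractable. The standard deviation of $q\ge3$ values is LP-hard, and so is the isotropic stencil $\sqrt{(z_1-z_2)^2+(z_1-z_3)^2}$. By Theorem~\ref{th_main}, the same holds for every semialgebraic shift-invariant template that is not a Lov\'asz extension.

\vspace{5pt}
\noindent $(iii)$ \emph{Correlated group norms.} The template $\norm{Az}$ is tractable for every fixed invertible $A$. It may be mixed freely with weighted $\ell_\infty$ groups of bounded size and with the tractable terms above.

The exponent matters. For $Az=(z_1,z_2,z_1+z_2+z_3)$, the smooth and strictly convex norm $\norm{Az}_4$ is LIN-hard. Here $K$ is the image under $A^T$ of the unit $\ell_{4/3}$ ball. Let $u=(0,c,-c)$ lie on its boundary and take $s=(1-\kappa)A^Tu$, with $\kappa\to0$. The set $M(s)$ has length of order $\kappa^{1/2}$ along $A^T(0,1,1)=(1,2,1)$, and width $\mathcal O(\kappa^{3/4})$ across this line. So its 2-sparse vectors have length $\mathcal O(\kappa^{3/4})$, and the exchange property fails.

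\vspace{5pt}
\noindent $(iv)$ \emph{Large Euclidean groups.} Auxiliary variables can bring terms of unbounded size under Assumption~\ref{assump}. For $z$ of any length and $\Lambda\ge1$, let
\[
g(z,t)=\Lambda\sum_i\Big(\sqrt{z_i^2+t^2}-t\Big)+\frac t{2\Lambda}.
\]
Then $g(z,\Lambda\norm z)\le\norm z$. The sum is at least $\sqrt{\norm z^2+t^2}-t$, so the Cauchy--Schwarz inequality gives $g(z,t)\ge(1-\Lambda^{-2})\norm z$ for all $t$. Hence
\[
(1-\Lambda^{-2})\norm z\le\min_u\big\{g(z,\Lambda^2u)+\tfrac12u^2\big\}\le\norm z+\tfrac12\Lambda^{-2}\norm z^2 .
\]
Give each group a new coordinate $u$ and absorb the linear terms in $y$. By strong convexity, the proximal point moves by at most $(NU)^{\mathcal O(1)}/\Lambda$. Only the template $\sqrt{z_1^2+z_2^2}$ is now used. Thus the overlapping group lasso, and the CUR-like sum of row and column norms, lie on the tractable side, with $N$ counting the total size of the groups.

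\section{Conclusion}

For the templates classified here, the difficulty of the proximal operator of a sum is decided by whether movements in $\partial\varphi(0)$ can be made two coordinates at a time. The results are about complexity: PEX relies on a flow algorithm whose bound is asymptotic, and we make no claim about its practical speed. We have not determined whether the exchange property alone always gives almost linear time, which would close the gap between Theorems~\ref{th_main} and~\ref{th_general}. Indicator functions and other terms that are not finite and homogeneous also remain unclassified.

\begin{thebibliography}{99}
\small
\bibitem{AKMSV} K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, A. Vladu. Decomposable submodular function minimization via maximum flow. ICML, 2021.
\bibitem{BNW} A. Bernstein, D. Nanongkai, C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. FOCS, 2022.
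\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{BHV} E. Boman, B. Hendrickson, S. Vavasis. Solving elliptic finite element systems in near-linear time with support preconditioners. \emph{SIAM J. Numer. Anal.} 46, 2008.
\bibitem{CD} A. Chambolle, J. Darbon. On total variation minimization and surface evolution using parametric maximum flows. \emph{Int. J. Comput. Vis.} 84, 2009.
\bibitem{CKLPPS} L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS, 2022.
\bibitem{CKKPPRS} M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. FOCS, 2018.
\bibitem{CMTV} M. B. Cohen, A. Madry, D. Tsipras, A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. FOCS, 2017.
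\bibitem{DS} S. Daitch, D. Spielman. Faster approximate lossy generalized flow via interior point algorithms. STOC, 2008.
\bibitem{DKZ} M. Ding, R. Kyng, P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. ICALP, 2022.
\bibitem{FMTK} S. Fujishige, K. Makino, T. Takabatake, K. Kashiwabara. Polybasic polyhedra: structure of polyhedra with edge vectors of support size at most 2. \emph{Discrete Math.} 280, 2004.
\bibitem{GPT} A. Goldberg, S. Plotkin, \'E. Tardos. Combinatorial algorithms for the generalized circulation problem. \emph{Math. Oper. Res.} 16, 1991.
\bibitem{HMNT} D. Hochbaum, N. Megiddo, J. Naor, A. Tamir. Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. \emph{Math. Program.} 62, 1993.
\bibitem{Itai} A. Itai. Two-commodity flow. \emph{J. ACM} 25, 1978.
\bibitem{JMOB} R. Jenatton, J. Mairal, G. Obozinski, F. Bach. Proximal methods for hierarchical sparse coding. \emph{J. Mach. Learn. Res.} 12, 2011.
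\bibitem{JKLS} S. Jiang, M. Kapralov, L. Li, A. Sidford. Generalized flow in nearly-linear time on moderately dense graphs. FOCS, 2025.
\bibitem{KZ} R. Kyng, P. Zhang. Hardness results for structured linear systems. FOCS, 2017.
\bibitem{MJOB} J. Mairal, R. Jenatton, G. Obozinski, F. Bach. Convex and network flow optimization for structured sparsity. \emph{J. Mach. Learn. Res.} 12, 2011.
\bibitem{NN} Y. Nesterov, A. Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{PI} A. Patrascu, P. Irofti. Stochastic proximal splitting algorithm for composite minimization. arXiv:1912.02039.
\bibitem{QL} M. Qi, T. Li. The non-overlapping statistical approximation to overlapping group lasso. arXiv:2211.09221.
\bibitem{SBH} A. Salim, P. Bianchi, W. Hachem. Snake: a stochastic proximal gradient algorithm for regularized problems over large graphs. \emph{IEEE Trans. Automat. Control} 64, 2019.
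\bibitem{Sch} T. Schaefer. The complexity of satisfiability problems. STOC, 1978.
\bibitem{TZ} J. Thapper, S. \v{Z}ivn\'y. The complexity of finite-valued CSPs. \emph{J. ACM} 63, 2016.
\end{thebibliography}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem_two}]
Double the columns of $D$ and replace $b$ by $(b,-b)$. A solution of the original system, used twice, solves the new one. Conversely, averaging the two copies of each unknown turns a solution with error $\theta$ of the new system into one of the original. So we may assume that all columns $d_e$ are gain columns. We assume $b\in D[0,1]^m$. If an inequality that is deduced from this assumption fails during the run, the routine returns $0$.

Define
\[
Q(x)=\sum_e\ip{d_e}x_+-\ip bx=\max_{\phi\in[0,1]^m}\ip{D\phi-b}x\ge0 .
\]
This function is convex. Since the $d_e$ are gain columns, it is also submodular: $Q(x\wedge z)+Q(x\vee z)\le Q(x)+Q(z)$, where $\wedge$ and $\vee$ are the entrywise minimum and maximum.

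\vspace{5pt}
\noindent\emph{Step 1: a narrow box.} Let $B=\prod_i[l_i,l'_i]$ with $0<\frac9{10}l'_i\le l_i\le l'_i\le1$. We find $x\in B$ and $\phi\in[0,1]^m$ with
\[
\Gamma(x,\phi):=Q(x)-\min_{z\in B}\ip{D\phi-b}z\le\delta ,
\]
using $\mathcal O(\log(NU/\delta))$ calls to Fact~\ref{fact_flow}.

Rescale so that $l'_i=1$. With $t_e=\ip{d_e}x$ and $g=D\phi-b$, the gap is a sum of nonnegative terms:
\begin{gather*}
\Gamma(x,\phi)=\sum_e\Gamma_e(\phi_e)+\sum_i\Gamma_i(g_i),\\
\Gamma_e(\phi_e)=(t_e)_+-\phi_et_e,\qquad\Gamma_i(g_i)=(g_i)_+(x_i-l_i)+(g_i)_-(1-x_i).
\end{gather*}
If $t_e$ does not change sign on $B$, fix $\phi_e\in\{0,1\}$ so that $\Gamma_e=0$. Each remaining column has the form $a_e\e_i-a'_e\e_j$, with $a_e,a'_e>0$ and $\frac9{10}\le a_e/a'_e\le\frac{10}9$. Sums over $e$ now run over these columns.

Given $\phi$, put $\tilde t_e(u)=u_i-u_j+\log(a_e/a'_e)$. Apply Fact~\ref{fact_flow}, with accuracy $\gamma$, to
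\[
L(u,\tilde\phi)=\ip gu+\sum_e(\tilde\phi_e-\phi_e)a_e\tilde t_e(u),\qquad\log l_i\le u_i\le0 .
\]
From the result define $x_i=\exp(u_i)$ and $\tilde g=g+\sum_e(\tilde\phi_e-\phi_e)a_e(\e_i-\e_j)$. The guarantee reads
\[
\sum_ea_e\big[(\tilde t_e)_+-\tilde\phi_e\tilde t_e\big]+\sum_i\big[(\tilde g_i)_+(u_i-\log l_i)-(\tilde g_i)_-u_i\big]\le\gamma .
\]
The numbers $t_e$ and $\tilde t_e$ have the same sign, and $|t_e|\le\frac{10}9a_e|\tilde t_e|$. Also $\exp$ is 1-Lipschitz on the negative axis. So, at this $x$,
\[
\tilde\Gamma:=\sum_e\Gamma_e(\tilde\phi_e)+\sum_i\Gamma_i(\tilde g_i)\le2\gamma .
\]

Put $\lambda_i=9/(10x_i)\in[\frac9{10},1]$, and update $\phi'_e=\phi_e+\lambda_i(\tilde\phi_e-\phi_e)$, where $i$ is the row of the positive entry of $d_e$. Since $\lambda_ja_e-\lambda_ia'_e=9t_e/(10x_ix_j)$, we have
\[
D\phi'-b=(\one-\lambda)\circ g+\lambda\circ\tilde g+\varrho,\qquad
\norm\varrho_1\le\frac{10}9\sum_e|t_e(\tilde\phi_e-\phi_e)|\le\frac{10}9\big(\Gamma(x,\phi)+\tilde\Gamma\big).
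\]
The last inequality uses $t_e(\tilde\phi_e-\phi_e)=\Gamma_e(\phi_e)-\Gamma_e(\tilde\phi_e)$. Each $\Gamma_e$ is affine, and each $\Gamma_i$ is convex and $\frac1{10}$-Lipschitz. Therefore
\[
\Gamma(x,\phi')\le\tfrac1{10}\Gamma(x,\phi)+\tilde\Gamma+\tfrac19\big(\Gamma(x,\phi)+\tilde\Gamma\big)\le\tfrac14\Gamma(x,\phi)+3\gamma .
\]
Write $\Gamma(x,\phi)=\Gamma'(x)+\Gamma''(\phi)$, where $\Gamma'(x)=Q(x)-\min_BQ$. Both parts are nonnegative, and the last inequality becomes
\[
\tfrac34\Gamma'(x)+\Gamma''(\phi')\le\tfrac14\Gamma''(\phi)+3\gamma .
\]
With $\gamma=\delta/10$, logarithmically many updates give $\Gamma(x,\phi')\le\delta$.

\vspace{5pt}
\noindent\emph{Step 2: a one-sided solution.} Let $z^0$ minimize $Q$ on $[\tau,1]^n$, with value $Q^*\ge0$. Starting from $x^0=\one$, let $x^{k+1}$ be the result of Step 1 on
\[
B_k=\{x\in[\tau,1]^n:|x_i-x^k_i|\le x^k_i/20\text{ for all }i\}.
\]
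For the analysis put $z^{k+1}=z^k\wedge x^{k+1}$, so that $z^k\le x^k$ for all $k$. Then $z^k\vee x^{k+1}\in B_k$, and submodularity gives
\[
Q(z^{k+1})\le Q(z^k)+Q(x^{k+1})-Q(z^k\vee x^{k+1})\le Q(z^k)+\delta .
\]
Also $x^k+(z^k-x^k)/20\in B_k$. By convexity,
\[
Q(x^{k+1})\le\tfrac{19}{20}Q(x^k)+\tfrac1{20}(Q^*+k\delta)+\delta .
\]
Hence $Q(x^T)\le Q^*+\delta'$ for some $T=\mathcal O(\log(NU/\delta))$ and $\delta'=(T+21)\delta$.

Let $\phi$ be returned by Step 1 on $B_T$, and put $g=D\phi-b$. Then $\ip g\cdot\ge Q^*-\delta$ on $B_T$, while $\ip g{x^T}\le Q^*+\delta'$. For any $x\in[\tau,1]^n$, the point $x^T+\frac\tau{20}(x-x^T)$ lies in $B_T$. It follows that $\ip gx\ge-20(\delta+\delta')/\tau$. Taking $x_i=1$ and all other coordinates equal to $\tau$ gives
\[
g_i\ge-\tau\norm g_1-20(\delta+\delta')/\tau .
\]
Choose $\tau$, and then $\delta$, polynomially small in $\theta/(NU)$. This yields $D\phi\ge b-\theta\one$. The same procedure applied to $(-D,-b)$ yields $\bar\phi$ with $D\bar\phi\le b+\theta\one$.

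\vspace{5pt}
\noindent\emph{Step 3: merging the two solutions.} If the gain column $(\phi_e-\bar\phi_e)d_e$ has a positive entry, in row $i$, assign $e$ to $i$ and put $\phi_e(\lambda)=\bar\phi_e+\lambda_i(\phi_e-\bar\phi_e)$. Otherwise put $\phi_e(\lambda)=\bar\phi_e$. Then $D\phi(\lambda)=D\bar\phi+M\lambda$, where $M$ has $\mathcal O(N)$ nonzeros, has nonpositive off-diagonal entries, and satisfies $M\one\ge D(\phi-\bar\phi)$.

Let $c=b+\theta\one-D\bar\phi\ge0$. Then $(M+3\theta I)\one\ge c+\theta\one$. So $M+3\theta I$ is row diagonally dominant with margin $\theta$, and its inverse is nonnegative. The solution of $(M+3\theta I)\lambda=c$ therefore lies in $[0,1]^n$, and
\[
D\phi(\lambda)-b=\theta\one-3\theta\lambda\in[-2\theta,\theta]^n .
\]
Compute $\lambda$ to polynomial accuracy by Fact~\ref{fact_solve}$(a)$, and clip it to $[0,1]^n$. The error in the equations is then at most $3\theta$. Replacing $\theta$ by $\theta/3$ completes the proof.
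\end{proof}

\end{document}
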